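\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\begin{document}
\title{Relay Eavesdropper Networks with State and Keyed Relays: Exact Secrecy Capacity for Linear Finite-Field Networks and a Constant Gap for Gaussian Networks}
\author{Claude}
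\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relay eavesdropper networks with state information (REN-SI). The topology is arbitrary, the nodes are full-duplex, and the receiver may transmit. Each relay either knows the state non-causally, as the transmitter does, or shares a secret key with the receiver. We give a min-cut formula for the secrecy capacity: the smaller of the ordinary minimum cut and a minimum over \emph{double cuts}. For linear deterministic networks over a finite field with a uniform state, the formula is exact, provided that the state has one unheard coordinate for each input symbol of the informed relays. For real Gaussian networks with independent noises and a Gaussian state of any positive power, the secrecy capacity is at most $4t+6r$ bits below the formula and at most $2.5t$ bits above it, where $t$ and $r$ count the transmit and receive antennas of the legitimate nodes. This holds for all channel gains and powers, and for every bounded family of non-colluding eavesdroppers with any numbers of antennas.
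\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{yner} \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} found the secrecy capacity of a channel with one transmitter and one receiver. A state known in advance to the transmitter, as in \cite{gp}, was added to this model in \cite{mitrpant,chen}, and a better coding scheme appears in \cite{gcp}. El-Halabi {\it et al.} \cite{elhalabi} solved a linear deterministic version exactly and the degraded Gaussian version to within half a bit. The gain from a receiver that can also transmit is studied in \cite{ardes,heyener}. None of these models has a relay.

Without an eavesdropper, relay networks are well understood. Avestimehr, Diggavi and Tse \cite{adt} proved that the minimum cut equals the capacity of every linear deterministic network, and that it approximates the capacity of every Gaussian network up to a gap that depends only on the number of antennas. With an eavesdropper much less is known. Achievable rates are given for one relay in \cite{lai} and for general networks in \cite{perron}. For wired networks, cut bounds are tight in the uniform model of \cite{caiyeung} but not in general \cite{cui}, and when relays can generate randomness the problem is at least as hard as multiple-unicast network coding \cite{huang}. Even one Gaussian helper leads to a fractional number of secure degrees of freedom, which is attained by interference alignment \cite{xie}. Randomness shared by the transmitting nodes is known to help. Lee and Khisti \cite{leekhisti} use it in a degraded diamond network, and Li and Chen \cite{lichen} show that it removes the loss of generalized degrees of freedom in three symmetric single-hop networks.

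Zarmehi \cite{zarmehi} introduced the relay eavesdropper channel with state information (REC-SI), in which the transmitter and the relay both know the state. That work derives a decode-and-forward secrecy rate and observes numerically that the state permits secrecy even when the eavesdropper is next to the transmitter. It has no upper bound, so it leaves open how much secrecy such a state can provide.

We answer this question for networks of any size, exactly in the linear finite-field case and up to a constant gap in the Gaussian case. We allow cycles, multiple antennas, a transmitting receiver and many eavesdroppers. The essential assumption is that every relay shares secret randomness with one of the two ends. In the Gaussian model of \cite{zarmehi} this holds automatically, since the low-order digits of the state are such randomness. Over a finite field we assume that the state has enough coordinates that nobody hears. We also allow relays that share a key with the receiver instead. To our knowledge, no earlier result characterizes the secrecy capacity for arbitrary topologies and eavesdropper gains in this setting.

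The answer is not the one obtained by merging each relay with its end. A relay can be a bottleneck for the exchange of secrets between the two sides, and our formula accounts for this by counting the input of such a relay twice, once for each direction. In the coding scheme, all nodes apply random linear maps over a finite field, so the signals in the network split into a part that the transmitter can compute and a part that the receiver can compute. In a Gaussian network this splitting holds up to a sequence of carries. We show that the entropy rate of the carries is bounded independently of the gains, even in the presence of cycles.

Several ingredients are borrowed. The converse uses dependence balance \cite{hekstra} with auxiliary receivers, as developed in \cite{ga,gk}; our contribution there is a choice of receivers that can be matched by a code. Random relay maps, and cuts formed by the nodes that can tell two signals apart, come from \cite{adt}. Rounding a Gaussian network to the integers appears in \cite{anand}, and rounding followed by reduction modulo a prime in \cite{hong}. A transmitter that computes the relays' signals in advance is used in \cite{ddf}. Our outer code is a version of that of \cite{chen}, analyzed by the method of \cite{osrb}.

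Section \ref{sec:model} describes the model. Section \ref{sec:dm} gives a general upper bound and the capacity of linear networks. Section \ref{sec:gauss} treats Gaussian networks, Section \ref{sec:num} works out examples, and Section \ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Notations and System Model}\label{sec:model}
\subsection{Notations}
Logarithms are to base two, and $C_1(x)\triangleq\frac12\log(1+x)$. We write $X^n=(X(1),\dots,X(n))$, and $X_\Omega=(X_k)_{k\in\Omega}$ for a set $\Omega$ of nodes. Rounding is $\rnd{a}=\lfloor a+1/2\rfloor$, applied to each coordinate. The symbol $h(\cdot)$ denotes entropy relative to counting measure on discrete coordinates and Lebesgue measure on real ones. A vector is \emph{white} if its coordinates are independent and uniform (over a finite field) or independent and standard Gaussian (over $\mathbb R$).

\subsection{System Model}
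The legitimate nodes form a finite set $\cN$, which contains the transmitter $1$ and the receiver $d$. All other nodes are relays. Node $k$ has an input $X_k$ and an output $Y_k$, either of which may be absent. Eavesdropper $e$ observes $Z_e$. The state $S$ is i.i.d. in time. We put $X=X_\cN$ and $T=(X,S)$. The channel is memoryless, and the outputs $Y_k$, $Z_e$ are conditionally independent given $T$.

The nodes are partitioned into the \emph{transmitter's side} $\cN_1\ni 1$ and the \emph{receiver's side} $\cN_d\ni d$. Before transmission, each node $k$ holds side information $\sigma_k$. It consists of unlimited private randomness, together with $S^n$ if $k\in\cN_1$, and together with a common key of unlimited length if $k\in\cN_d$. The message, the state, the key and the private random variables are mutually independent. If $\cN_d=\{d\}$, the key is only private randomness of the receiver, so nothing but the state is shared. The REC-SI has this information pattern, with one relay and a silent receiver.

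\begin{definition}
A $(2^{nR},n)$ code for the REN-SI has a message $M$, uniform on a set of size $\lceil 2^{nR}\rceil$, and consists of
\begin{enumerate}
\item maps $(M,\sigma_1,Y_1^{i-1})\mapsto X_1(i)$ at the transmitter;
\item maps $(\sigma_k,Y_k^{i-1})\mapsto X_k(i)$ at every other node;
\item a decoder $(\sigma_d,Y_d^n)\mapsto\hat M$.
\end{enumerate}
\end{definition}

\begin{definition}
A rate $R$ is achievable if there are $(2^{nR},n)$ codes with $\Pr\{\hat M\ne M\}\to0$ and $\sup_e I(M;Z_e^n)\to0$. The secrecy capacity $C_s$ is the supremum of the achievable rates.
\end{definition}

Our upper bounds need only $\frac1nI(M;Z_e^n)\to0$, so the results hold for both weak and strong secrecy. A coalition of eavesdroppers is modeled as one eavesdropper.

\section{Secrecy Capacity Results for the REN-SI}\label{sec:dm}
\subsection{An Upper Bound}
Let $1\in\Omega\subseteq\cN\setminus\{d\}$. Revealing all the $\sigma_k$ to the nodes of $\Omega^c$ and applying the cut-set argument \cite[Ch.~18]{egk} gives
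\begin{equation}\label{eq:cutset}
C_s\le\sup_{p(x|s)}I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c},S).
\end{equation}
The eavesdroppers enter through a second kind of cut.

\begin{definition}
A \emph{double cut} is a pair $(\cA,\cD)$ with $\cA\subseteq\cN_1$ and $d\in\cD\subseteq\cN_d$. The set $\cA$ may be empty. The remaining nodes form the \emph{middle} $\cB=\cN\setminus(\cA\cup\cD)$.
\end{definition}

\begin{theorem}\label{th1}
Consider a discrete memoryless REN-SI, an eavesdropper with output $Z$, and a double cut $(\cA,\cD)$. For any two auxiliary channels $p(j|x,s,z)$ and $p(j'|x_\cD)$,
\begin{equation}\label{eq:ub}
C_s\le\sup_{p(x|s)}\Bigl[I(T;J,J'|Z)+I(T;Y_\cD|X_\cD,J,J')+I(T;Y_\cA,J|X_\cA,S,J')\Bigr].
\end{equation}
The bound also holds for the Gaussian networks of Section \ref{sec:gauss}, with linear auxiliary channels having nonsingular Gaussian noise, and with the supremum restricted by the power constraints.
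\end{theorem}
\begin{proof}
See Appendix \ref{app:1}.
\end{proof}

\subsection{Linear Networks}
In a linear network over a finite field $\F$, we have $X_k\in\F^{t_k}$ and $Y_k\in\F^{r_k}$, the state is white on $\F^q$, and
\begin{equation}\label{eq:lin}
Y_k=\bH_kT,\qquad Z=\bG T,\quad \bG\in\mathcal G .
\end{equation}
The nonempty family $\mathcal G$ has one matrix for each eavesdropper. We write $t_\Omega=\sum_{k\in\Omega}t_k$, $t=t_\cN$ and $r=\sum_kr_k$. The matrix $\bH_\Omega$ stacks the $\bH_k$, $k\in\Omega$.

\begin{definition}\label{def:rates}
Given a double cut, let $T_1$ and $T_2$ be independent vectors of the same length as $T$. The vector $T_1$ is white on the coordinates of $(X_\cA,X_\cB,S)$ and zero elsewhere. The vector $T_2$ is white on the coordinates of $(X_\cB,X_\cD)$ and zero elsewhere. Put
\begin{equation}\label{eq:split}
V_1=\bH_\cD T_1,\qquad V_2=\bH_\cA T_2,\qquad \bar Z=\bG(T_1+T_2).
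\end{equation}
The value of the double cut is
\begin{equation}\label{eq:kappa}
\kappa_\bG(\cA,\cD)\triangleq I(T_1,T_2;V_1,V_2|\bar Z)=I(T_1;V_1|V_2,\bar Z)+I(T_2;V_2|\bar Z).
\end{equation}
With $T$ white in the first expression, define
\begin{equation}\label{eq:rates}
\tilde R\triangleq\min_{1\in\Omega\subseteq\cN\setminus\{d\}}I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c},S),
\qquad
\hat R\triangleq\inf_{\bG\in\mathcal G}\ \min_{(\cA,\cD)}\kappa_\bG(\cA,\cD).
\end{equation}
\end{definition}

Thus every node in the middle is split into two independent copies. One copy sends to $\cD$, the other sends to $\cA$, and the eavesdropper hears their sum.

Call a coordinate of $S$ \emph{unheard} if its column is zero in every $\bH_k$ and every $\bG$.

\begin{theorem}\label{th2}
If the state of a linear network has at least $t_{\cN_1\setminus\{1\}}$ unheard coordinates, then
\begin{equation}
C_s=\min\{\tilde R,\hat R\}.
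\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:2}, which uses the two coding lemmas of Appendix \ref{app:lem}.
\end{proof}

For wired networks the value of a double cut can be read off the graph.

\begin{corollary}\label{cor:wired}
Consider a directed graph, possibly with cycles, whose noiseless links each carry an integer number of symbols of $\F$ per use. Each eavesdropper taps an arbitrary set of links. The nodes of $\cN_1$ share one key of sufficiently large rate, and those of $\cN_d$ share another. Then $C_s=\min\{\tilde R,\hat R\}$, where $\tilde R$ is the maximum flow from $1$ to $d$ and
\begin{equation}\label{eq:wired}
\begin{split}
\kappa(\cA,\cD)={}&\text{capacity of the untapped links between $\cA$ and $\cD$, in both directions}\\
&+\text{capacity of all links leaving $\cB$}.
\end{split}
\end{equation}
\end{corollary}
\begin{proof}
Regard the first key as an unheard state. Different links contribute independently to $H(V_1,V_2|\bar Z)$. A link that starts in $\cA$ appears in $(V_1,V_2)$ only if it ends in $\cD$, and then $\bar Z$ reveals it exactly when it is tapped. Links that start in $\cD$ are symmetric. A link from $\cB$ to $\cA\cup\cD$ has two independent copies. One appears in $(V_1,V_2)$, and $\bar Z$ reveals at most their sum.
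\end{proof}

\begin{remark}
With no relays and a silent receiver, Theorem \ref{th2} needs no unheard coordinates and gives $\min\{H(Y_d|S),H(Y_d|Z)\}$, in agreement with \cite{elhalabi,gcp}. With $\bG=0$, it gives the capacity found in \cite{adt}.
\end{remark}

\begin{remark}
Without the keys, the problem solved in Corollary \ref{cor:wired} is at least as hard as multiple unicast, even if each eavesdropper taps a single link \cite{huang}.
\end{remark}

\section{The Gaussian REN-SI}\label{sec:gauss}
\subsection{Channel Model}
Node $k$ now has $t_k$ real transmit antennas and $r_k$ real receive antennas, and
\begin{equation}\label{eq:gauss}
Y_k=\bH_kT+N_k,\qquad Z=\bG T+N_e,\quad\bG\in\mathcal G.
\end{equation}
The state $S\in\mathbb R^q$ and the noises are white and independent. The inputs satisfy $\frac1n\sum_i\mathbb E\|X_k(i)\|^2\le t_k$. Other powers and state covariances are absorbed into the matrices. The matrices in $\mathcal G$ may have any numbers of rows, and we call $\mathcal G$ \emph{bounded} if their operator norms are bounded.

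We keep Definition \ref{def:rates}, but add independent white noises to $V_1$, $V_2$ and $\bar Z$ in (\ref{eq:split}). Let a second subscript on $\bH$, and a subscript on $\bG$, select columns. The cut $\Omega$ then has the value $\frac12\log\det(\bI+\bH_{\Omega^c\Omega}\bH_{\Omega^c\Omega}^{\mathsf T})$, and
\begin{equation}\label{eq:det}
\kappa_\bG(\cA,\cD)=\frac12\log\frac{\det(\bI+\bL^{\mathsf T}\bL)}{\det(\bI+\bL_3^{\mathsf T}\bL_3)},\qquad
\bL=\begin{bmatrix}
\bH_{\cD\cA}&\bH_{\cD S}&\bH_{\cD\cB}&0&0\\
0&0&0&\bH_{\cA\cB}&\bH_{\cA\cD}\\
\bG_\cA&\bG_S&\bG_\cB&\bG_\cB&\bG_\cD
\end{bmatrix},
\end{equation}
where $\bL_3$ is the last block row of $\bL$.

\subsection{Approximate Secrecy Capacity of the Gaussian REN-SI}
\begin{theorem}\label{th3}
For every Gaussian REN-SI with $q\ge1$ and a bounded family of eavesdroppers,
\begin{equation}\label{eq:main}
\min\{\tilde R,\hat R\}-4t-6r\ \le\ C_s\ \le\ \min\{\tilde R,\hat R\}+\tfrac52\,t .
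\end{equation}
If $\cN_1=\{1\}$, the same holds without a state.
\end{theorem}
\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

The gap does not depend on the gains, the powers, the dimension or strength of the state, the number of eavesdroppers or their numbers of antennas. We have not optimized the constants, and the lower bound is informative only when the rates are large.

\begin{corollary}\label{cor:silent}
If all relays know the state and the receiver is silent, then in Theorems \ref{th2} and \ref{th3} we have $\hat R=\inf_{\bG}I(T;Y_d|Z)$ with $T$ white.
\end{corollary}
\begin{proof}
The double cut $(\cN_1,\{d\})$ has the value $I(T;Y_d|Z)$. Every other double cut has $\kappa_\bG\ge I(T_1;V_1|V_2,\bar Z)\ge I(T_1;V_1|T_2,V_2,\bar Z)=I(T;Y_d|Z)$.
\end{proof}

\begin{remark}
The upper bounds let all of $\cN_1$ know the state and all of $\cN_d$ know the key. The codes need less. It suffices that the transmitter knows the state and that each relay shares an independent key of a sufficiently large finite rate with its own end.
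\end{remark}

\begin{remark}
A complex gain is a $2\times2$ real block. Theorem \ref{th3} therefore covers an eavesdropper whose channel phases are fixed but unknown to the legitimate nodes, which is a compound version of the fading model in \cite{zarmehi}.
\end{remark}

\section{Numerical Examples}\label{sec:num}
\subsection{The Four-Terminal Channel}
In the real Gaussian REC-SI of \cite{zarmehi}, the powers are $P_1,P_2$, the state has variance $Q>0$, and
\begin{align*}
Y_2&=h_{sr}(X_1+S)+N_2,\\
Y_d&=h_{sd}(X_1+S)+h_{rd}(X_2+S)+N_d,\\
Z&=h_{se}(X_1+S)+h_{re}(X_2+S)+N_e .
\end{align*}
With $\Delta=h_{sd}h_{re}-h_{rd}h_{se}$, Definition \ref{def:rates} and Corollary \ref{cor:silent} give
\begin{align*}
\tilde R&=\min\bigl\{C_1\bigl((h_{sr}^2+h_{sd}^2)P_1\bigr),\ C_1(h_{sd}^2P_1+h_{rd}^2P_2)\bigr\},\\
\hat R&=C_1\left(\frac{h_{sd}^2P_1+h_{rd}^2P_2+(h_{sd}+h_{rd})^2Q+\Delta^2(P_1P_2+P_1Q+P_2Q)}{1+h_{se}^2P_1+h_{re}^2P_2+(h_{se}+h_{re})^2Q}\right).
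\end{align*}
When the eavesdropper approaches the transmitter, $h_{se}\to\infty$ and $\hat R$ tends to $C_1\bigl(h_{rd}^2(P_2+\frac{P_1Q}{P_1+Q})\bigr)$. So, up to the gap, such an eavesdropper cannot push $C_s$ below $\min\{\tilde R,C_1(h_{rd}^2P_2)\}$. This is consistent with the numerical observation in \cite{zarmehi}.

Next let $P_1=P_2=P\to\infty$, with $h_{sr}=0$, $h_{sd}\neq0$ and $\Delta\ne0$. The decode-and-forward rate of \cite{zarmehi} is then zero, while $C_s=\frac12\log P+O(1)$ for every $Q>0$. Without a state this is the wiretap channel with a helper, whose secrecy capacity is $\frac14\log P+o(\log P)$ for almost all gains \cite{xie}. Hence the assumption $q\ge1$ in Theorem \ref{th3} cannot be dropped in general.

\subsection{A Bottleneck in the Middle}
Take three wired links: $1\to d$ with $3$ bits, $d\to2$ with $2$ bits, and $2\to1$ with $1$ bit. One eavesdropper taps the first and the third. Then $\tilde R=3$. If relay $2$ is on the transmitter's side, (\ref{eq:wired}) gives
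\[
\begin{array}{c|cccc}
\cA&\{1,2\}&\{1\}&\{2\}&\varnothing\\\hline
\kappa(\cA,\{d\})&2&1&5&3
\end{array}
\]
so $C_s=1$. Merging the relay with the transmitter gives only the bound $2$, and scaling the links makes the difference arbitrarily large. If the relay is on the receiver's side, then $\kappa(\{1\},\{2,d\})=0$ and $C_s=0$.

\section{Conclusion}\label{sec:con}
When every relay shares enough secret randomness with the transmitter or with the receiver, secrecy in a relay network is governed by two families of cuts. The resulting formula is exact for linear networks over finite fields, and for Gaussian networks its error is at most linear in the number of legitimate antennas. A Gaussian state known exactly to the transmitter and the relays always supplies the required randomness. We have not determined the smallest key rates for which the formula holds, nor the capacity when some relays have no key.

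\appendices
\section{Proof of Theorem \ref{th1}}\label{app:1}
We use the following fact. If $(F,F')\to T\to O$ is a Markov chain and $F''$ is a function of $F'$, then
\begin{equation}\label{eq:fact}
I(F;O|F')\le I(F,F',T;O|F'')=I(T;O|F'').
\end{equation}

Fix a code, and generate $\bJ(i)=(J(i),J'(i))$ memorylessly through the auxiliary channels. Define
\[
\Theta_i=(M,\sigma_{\cN_1},Y_\cA^i),\qquad \Xi_i=(\sigma_{\cN_d},Y_\cD^i),\qquad \beta_i=I(\Theta_i;\Xi_i|\bJ^i).
\]
Then $\beta_0=0$. The pair $(X_\cA(i),S(i))$ is a function of $\Theta_{i-1}$, and $X_\cD(i)$ is a function of $\Xi_{i-1}$. Fano's inequality and the secrecy condition give
\begin{align}
nR-o(n)&\le I(M;\Xi_n)-I(M;Z^n)\le I(M;\bJ^n|Z^n)+I(M;\Xi_n|\bJ^n)\nonumber\\
&\le\sum_{i=1}^nI(T(i);\bJ(i)|Z(i))+\beta_n .\label{eq:fano}
\end{align}
The last step holds because $(Z,\bJ)$ is never fed back, so that $(Z^n,\bJ^n)$ is the output of a memoryless channel with input $T^n$.

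To bound $\beta_i-\beta_{i-1}$, write $\Theta,\Xi$ for $\Theta_{i-1},\Xi_{i-1}$, omit the time index $i$, and condition every term on $\bJ^{i-1}$. The chain rule gives
\begin{align*}
\beta_i&=I(\Theta;\Xi|\bJ)+I(\Xi;Y_\cA|\Theta,\bJ)+I(\Theta,Y_\cA;Y_\cD|\Xi,\bJ),\\
I(\Theta;\Xi|\bJ)-\beta_{i-1}&=I(\Xi;J|\Theta,J')+I(\Xi;J'|\Theta)-I(\Xi;\bJ).
\end{align*}
Since $J'$ is generated from $X_\cD$ alone, $I(\Xi;J'|\Theta)\le I(\Xi,\Theta;J')=I(\Xi;J')\le I(\Xi;\bJ)$. Therefore
\[
\beta_i-\beta_{i-1}\le I(\Xi;Y_\cA,J|\Theta,J')+I(\Theta,Y_\cA;Y_\cD|\Xi,\bJ).
\]
By (\ref{eq:fact}), the right side is at most $I(T;Y_\cA,J|X_\cA,S,J')+I(T;Y_\cD|X_\cD,\bJ)$, now with no conditioning on the past. Sum over $i$ and substitute in (\ref{eq:fano}). Introducing a uniform time index, and removing it by (\ref{eq:fact}), gives (\ref{eq:ub}). The time-averaged input has the correct state marginal and satisfies the power constraints. In the Gaussian case all the terms above are finite, so the same proof applies. \hfill$\square$

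\section{Two Coding Lemmas}\label{app:lem}
The first lemma is an entropy form of the cut argument of \cite{adt}. Let $\cK$ be a finite set of nodes, with inputs $x_k(i)\in\F^{t_k}$ and outputs $y_k(i)\in\F^{r_k}$ given by
\begin{equation}\label{eq:rec}
x_k(i)=w_k(i)+\sum_{j<i}\Phi_k(i,j)\,y_k(j),\qquad y_k(i)=f_k\bigl(x(i),\xi(i),\gamma(i)\bigr).
\end{equation}
The \emph{offsets} $w$ and the matrices $\Phi$ have independent uniform entries, the $f_k$ are fixed functions, and $\xi$ and $\gamma$ are i.i.d. sequences. All four of $w,\Phi,\xi,\gamma$ are independent. An observation $O(i)$ is drawn memorylessly with a density $\pi(\cdot|x(i),\xi(i),\gamma(i))\le1$, relative to counting and Lebesgue measures.

The recursion is \emph{triangular}. That is, for any set of nodes, and with everything else fixed, the map from their offsets to their inputs is a bijection, because the offsets can be recovered in order of time.

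\begin{lemma}\label{lem:cut}
For $\cV\subseteq\cK$, let $h_\cV=h(y_\cV,O|x_\cV,\gamma)$, computed for one channel use with $x$ uniform and independent of $(\xi,\gamma)$. If these values are finite, then
\[
h(O^n|\Phi,w^n,\gamma^n)\ge n\min_{\cV\subseteq\cK}h_\cV-o(n).
\]
\end{lemma}
\begin{proof}
By triangularity, $\mathcal T=(x^n,\xi^n,\gamma^n,O^n)$ is i.i.d. in time and independent of $\Phi$. Let $x',y'$ solve (\ref{eq:rec}) with the same $w,\Phi,\gamma$ and an independent copy $\xi'$ of $\xi$. The density of $O^n$ given $(\Phi,w^n,\gamma^n)$, evaluated at the actual $O^n$, is the average of $\prod_i\pi(O(i)|x'(i),\xi'(i),\gamma(i))$ over $\xi'$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
h(O^n|\Phi,w^n,\gamma^n)\ge-\mathbb E\log\mathbb E\Bigl[\prod_i\pi\bigl(O(i)|x'(i),\xi'(i),\gamma(i)\bigr)\Bigm|\mathcal T\Bigr].
\end{equation}
Let $\cV_i=\{k:y'_k(j)=y_k(j)\text{ for all }j<i\}$. There are at most $(n+1)^{|\cK|}$ chains $\cK=\cV_1\supseteq\dots\supseteq\cV_{n+1}$. We have
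\[
x'_k(i)-x_k(i)=\sum_{j<i}\Phi_k(i,j)\bigl(y_k'(j)-y_k(j)\bigr),
\]
and the matrices $\Phi_k(i,\cdot)$ are not used before time $i$. So, given $\mathcal T$ and the past, $x'_k(i)=x_k(i)$ for $k\in\cV_i$, and the other $x'_k(i)$ are independent and uniform.

Let $2^{-\iota_\cV(i)}$ be the single-letter density of $(y_\cV,O)$ given $(x_\cV,\gamma)$, evaluated at the values in $\mathcal T$ at time $i$. For each $\cV$, the $\iota_\cV(i)$ are nonnegative and i.i.d. with mean $h_\cV$. Split the inner expectation in (\ref{eq:jensen}) according to the chain, and integrate out the times $n,n-1,\dots,1$. A time with $\cV_{i+1}=\cV_i$ requires $y'_{\cV_i}(i)=y_{\cV_i}(i)$ and contributes the factor $2^{-\iota_{\cV_i}(i)}$. Any other time contributes at most $1$. Hence
\[
h(O^n|\Phi,w^n,\gamma^n)\ge\mathbb E\Bigl[\min_{\text{chains}}\ \sum_{i:\,\cV_{i+1}=\cV_i}\iota_{\cV_i}(i)\Bigr]-|\cK|\log(n+1).
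\]
Each sum omits at most $|\cK|$ times and consists of at most $|\cK|+1$ intervals on which $\cV_i$ is constant. By the strong law of large numbers, $\max_{m\le n}|\sum_{i\le m}(\iota_\cV(i)-h_\cV)|=o(n)$ almost surely for each $\cV$. So the minimum is almost surely at least $n\min_\cV h_\cV-o(n)$, and Fatou's lemma completes the proof.
\end{proof}

The second lemma is the outer code; compare \cite{chen,osrb}. Consider a way of operating the network, without a message, during a \emph{frame} of $n_0$ channel uses. It may use a finite-valued public random variable $\cC$, independent of the side information and the channel. The transmitter knows a part $\Sigma$ of its side information in advance, and it privately draws a finite-valued $W_1$, independent of all other sources of randomness. Let $U$ be a finite-valued function of $(\cC,\Sigma,W_1)$. Let $\mathbf Y$ be known to the receiver after the frame, and let $\mathbf Z_e$ be all that eavesdropper $e$ observes during it.

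\begin{lemma}\label{lem:outer}
Suppose that there are finitely many eavesdroppers. If there are power constraints, suppose that the inputs in a frame are bounded and meet them strictly. Then
\[
n_0C_s\ge\min\Bigl\{H(U|\Sigma,\cC),\ \min_eH(U|\mathbf Z_e,\cC)\Bigr\}-H(U|\mathbf Y,\cC).
\]
\end{lemma}

We will use the continuity of conditional entropy. If two laws of a pair $(U,O)$ are at total variation distance $\epsilon$, their values of $H(U|O)$ differ by at most
\begin{equation}\label{eq:cont}
\epsilon\log|\mathcal U|+h_2(\epsilon),
\end{equation}
where $h_2$ is the binary entropy. This follows by writing both laws as mixtures with a common component of weight $1-\epsilon$.

\begin{proof}
Choose $\rho>H(U|\mathbf Y,\cC)$, and $R'>0$ and $\tau$ with $R'+\rho<\tau$ and $\tau$ below the minimum in the statement. Run $L$ independent frames. Let $\phi$ be a uniformly random function, and put $(M,B)=\phi(U^L)$, where $M$ and $B$ have $\lceil LR'\rceil$ and $\lceil L\rho\rceil$ bits. Call the resulting law $P$.

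By random binning, $U^L$, and so $M$, can be recovered from $(\mathbf Y^L,\cC^L,B,\phi)$ with vanishing error probability. Let $O$ be $(\Sigma,\cC)$ or $(\mathbf Z_e,\cC)$. By the leftover hash lemma, the total variation distance of $(M,B)$ from being uniform and independent of $(O^L,\phi)$ is at most a constant times
\[
\Pr\{-\log P(U^L|O^L)<L\tau\}+2^{L(R'+\rho-\tau)/2}.
\]
Both terms are exponentially small, the first by the Chernoff bound for the lower tail of a sum of nonnegative i.i.d. variables.

Now let $(M,B)$ be uniform and independent of $\phi$, $\cC^L$ and the side information, and let the transmitter draw $W_1^L$ from $P(\cdot|M,B,\Sigma^L,\cC^L,\phi)$, or arbitrarily where this is undefined. Nothing else changes. By the case $O=(\Sigma,\cC)$, the new law is exponentially close to $P$. Under it the error probability vanishes, and $M$ is exponentially close to being independent of $(\mathbf Z_e^L,\cC^L,B,\phi)$. By the law of large numbers, the empirical powers stay a fixed amount below their limits with probability tending to one.

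By Markov's inequality, some fixed value of $(\cC^L,B,\phi)$ retains these three properties for all $e$. The inputs are bounded, so the power constraints hold for large $L$. By (\ref{eq:cont}), applied to $M$, we have $I(M;\mathbf Z_e^L)\to0$. Thus $R'/n_0$ is achievable.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{app:2}
{\it Converse:} The conditional entropy of one linear function of $T$ given another is largest when $T$ is white. So (\ref{eq:cutset}) gives $C_s\le\tilde R$.

Fix $\bG$ and a double cut. Let $\mathcal L_1$ be the support of $T_1$, and let $\mathcal L_2$ be the subspace of the support of $T_2$ on which $\bH_\cA$ vanishes. In Theorem \ref{th1}, take the cosets
\[
J=Z\bmod\bG\mathcal L_2,\qquad J'=Z\bmod\bG\mathcal L_1 .
\]
Then $J'$ depends only on $X_\cD$, and the first term of (\ref{eq:ub}) is zero. The second term is at most
\[
H(V_1|\bG T_1\bmod\bG\mathcal L_2)=H(V_1|V_2,\bar Z),
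\]
where the equality holds because, given $V_2$, the vector $T_2$ is uniform on a known coset of $\mathcal L_2$. Two values of $T$ with the same $(X_\cA,S,Y_\cA)$ differ by an element of $\mathcal L_2$, so $J$ is a function of $(X_\cA,S,Y_\cA)$. The third term is therefore $H(Y_\cA|X_\cA,S,J')$, which is at most
\[
H(V_2|\bG T_2\bmod\bG\mathcal L_1)=H(V_2|\bar Z).
\]
Adding the two bounds gives $C_s\le\kappa_\bG(\cA,\cD)$.

{\it Codebook generation:} Only the row space of $\bG$ matters, so we may assume that $\mathcal G$ is finite. A frame has $n$ channel uses. The public variable is $\cC=(\Phi,D^n)$, where the matrices $\Phi_k(i,j)\in\F^{t_k\times r_k}$, $j<i$, and the vectors $D(i)\in\F^t$ are independent and uniform. Node $k$ has a uniform sequence $W_k\in\F^{t_k\times n}$. The transmitter draws $W_1$ privately. The other nodes of $\cN_1$ take their $W_k$ from disjoint unheard coordinates of the state, which we now delete from $S$. The nodes of $\cN_d$ take theirs from disjoint parts of the key. Put $\Sigma=(S^n,W_{\cN_1\setminus\{1\}})$.

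{\it Encoding:} Every node, including $1$ and $d$, sends
\begin{equation}\label{eq:enc}
x_k(i)=W_k(i)+\sum_{j<i}\Phi_k(i,j)\,y_k(j),
\end{equation}
where $y_k$ is its received sequence. We compare this actual run of the network with two simulated runs, which use the same $\Phi$ and the following offsets and states:
\begin{equation}\label{eq:runs}
\begin{array}{c|ccc}
&\text{offset of }k\in\cN_1&\text{offset of }k\in\cN_d&\text{state}\\\hline
\text{run 1, }(x^{(1)},y^{(1)})&W_k-D_k&D_k&S^n\\
\text{run 2, }(x^{(2)},y^{(2)})&D_k&W_k-D_k&0
\end{array}
\end{equation}
The transmitter can compute run 1 in advance, and the receiver can compute run 2. Let
\[
U=\bigl(y_d^{(1)}(1),\dots,y_d^{(1)}(n)\bigr).
\]
By triangularity, the following statements hold for the whole input sequences.
\begin{enumerate}
\item[(a)] Given $(\cC,\Sigma)$, the sequence $x_1^{(1)}$ is uniform.
\item[(b)] Given $(\cC,S^n)$, the pair $(x^{(1)}_{\cN_1},x^{(2)}_{\cN_d})$ is uniform.
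\item[(c)] Given $S^n$, the pair $(x^{(1)},x^{(2)})$ is uniform. The actual input $x$ is also uniform.
\end{enumerate}

{\it Decoding:} Induction on $i$ shows that $x=x^{(1)}+x^{(2)}$ and $y=y^{(1)}+y^{(2)}$. With $\mathbf Y=(y_d^n,W_{\cN_d})$, we thus have $H(U|\mathbf Y,\cC)=0$.

{\it Analysis of the rate:} Apply Lemma \ref{lem:cut} to run 1, with $\cK=\cN\setminus\{1\}$, $\xi=x_1^{(1)}$, $\gamma=S$ and $O=y_d^{(1)}$. Its hypotheses hold by (a). Besides the conditioning variables of the lemma, $(\cC,\Sigma)$ contains only $(\Phi_1,D_{\cN_1}^n)$, which is independent of all variables in the lemma. Adding $d$ to $\cV$ does not increase $h_\cV$. Hence
\begin{equation}\label{eq:app1}
H(U|\Sigma,\cC)\ge n\min_{d\in\cV\subseteq\cN\setminus\{1\}}H\bigl(y_\cV^{(1)}\big|x_\cV^{(1)},S\bigr)-o(n).
\end{equation}
The minimum equals $\tilde R$.

{\it Analysis of the information leakage:} The eavesdropper observes $Z^*=\bG(x^{(1)}+x^{(2)},S)$. Apply Lemma \ref{lem:cut} with $\cK=\cN$, taking the nodes of $\cN_d$ from run 1 and those of $\cN_1$ from run 2. Each $\Phi_k$ then occurs exactly once, and the offsets are the $D_k$. Take $\xi=(x^{(1)}_{\cN_1},x^{(2)}_{\cN_d},S)$, which is i.i.d. and independent of $\cC$ by (b). Take $\gamma$ constant and $O=(y_d^{(1)},Z^*)$. Again we may add $d$ to $\cV$, so that $\cV=\cA\cup\cD$ for a double cut. Subtracting $h(Z^{*n}|\cC)\le nh(Z^*)$ gives
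\begin{equation}\label{eq:app2}
H(U|Z^{*n},\cC)\ge n\min_{(\cA,\cD)}\Bigl[h\bigl(y_\cD^{(1)},y_\cA^{(2)},Z^*\big|x_\cD^{(1)},x_\cA^{(2)}\bigr)-h(Z^*)\Bigr]-o(n),
\end{equation}
where, by (c), both terms are computed with $x^{(1)},x^{(2)}$ independent and uniform. The first term in the bracket is $H(V_1,V_2,\bar Z)$. The second is $H(\bar Z)$, because $T_1+T_2$ is white. So the bracket equals $\kappa_\bG(\cA,\cD)$. Lemma \ref{lem:outer} and $n\to\infty$ give $C_s\ge\min\{\tilde R,\hat R\}$. \hfill$\square$

\section{Proof of Theorem \ref{th3}}\label{app:3}
\subsection{Upper Bound}
Fix an admissible law of $T$. Let $\tilde X=X-\tilde W$, where $\tilde W$ is white and independent of everything else. The power constraints give $I(X_\Omega;\tilde X_\Omega)\le t_\Omega/2$ for every $\Omega$. Moreover, $T^\circ=T-(\tilde X,0)=(\tilde W,S)$ is white.

Let $O$ and $O'$ be linear functions of $T$ plus independent Gaussian noises, and let $O^\circ$ and $O'^\circ$ be the same observations of $T^\circ$. Subtracting the contribution of $\tilde X$ and then dropping conditions shows that, for any function $F$ of $T$,
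\begin{equation}\label{eq:white}
I(T;O|O',\tilde X,F)\le I(T^\circ;O^\circ|O'^\circ).
\end{equation}
Coordinates of $T$ that are contained in $F$ can be removed from $O$ and $O'$ before (\ref{eq:white}) is applied. In particular, revealing $\tilde X$ in (\ref{eq:cutset}) gives $C_s\le\tilde R+t/2$.

{\it Auxiliary channels:} Fix $\bG$ and a double cut. Let $\mathbf K=\bI+\bG\,\mathrm{Cov}(T_1)\bG^{\mathsf T}$ and $\mathbf g=\mathbf K^{-1/2}\bG$. Since $T_1$ is white on the coordinates of $\cB$, we have $\|\mathbf g_\cB\|\le1$. On the coordinates of $\cB\cup\cD$, define
\[
\Gamma=[\bH_{\cA\cB}\ \bH_{\cA\cD}]^{\mathsf T}[\bH_{\cA\cB}\ \bH_{\cA\cD}],\qquad
\Gamma_1=[\mathbf g_\cB\ \mathbf g_\cD]^{\mathsf T}[\mathbf g_\cB\ \mathbf g_\cD],\qquad
\Gamma_0=[0\ \mathbf g_\cD]^{\mathsf T}[0\ \mathbf g_\cD].
\]
Let $\nu$ be centered Gaussian with covariance $(\bI+\Gamma)^{-1}$ on these coordinates and zero elsewhere. It has the law of $T_2-\mathbb E[T_2|V_2]$. Let $N_*$ be centered Gaussian with covariance $\mathbf K$. With $\nu$ and $N_*$ independent of each other and of all else, apply Theorem \ref{th1} to
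\[
J=(Z+\bG\nu,\ \tilde X_{\cA\cup\cB}),\qquad J'=(\bG_\cD X_\cD+N_*,\ \tilde X_\cD).
\]

{\it First term:} Given $Z$, the variable $Z+\bG\nu$ carries no information. The observations $\bG T^\circ+N_e$ and $\bG_\cD\tilde W_\cD+N_*$ are conditionally i.i.d. given $\tilde W_\cD$. So (\ref{eq:white}) gives
\begin{equation}\label{eq:t1}
I(T;J,J'|Z)\le\frac t2+\frac12\log\frac{\det(\bI+2\Gamma_0)}{\det(\bI+\Gamma_0)}\le\frac{t+t_\cD}2 .
\end{equation}

{\it Second term:} Removing $X_\cD$ and using (\ref{eq:white}),
\begin{equation}\label{eq:t2}
I(T;Y_\cD|X_\cD,J,J')\le I\bigl(T_1;V_1\big|\bG(T_1+\nu)+N_e\bigr)=I(T_1;V_1|V_2,\bar Z).
\end{equation}
The equality holds because $T_2-\mathbb E[T_2|V_2]$ is independent of $V_2$.

{\it Third term:} Since $X_\cA$ is given, $\tilde X_{\cA\cup\cB}$ contributes at most $t_\cB/2$. For the rest, remove $(X_\cA,S)$ and use (\ref{eq:white}). The observations become $V_2$ and $\bG(T_2+\nu)+N_e$, and we replace the latter by the more informative $T_2+\nu$. Information matrices of independent Gaussian observations add, and those of $V_2$, of $T_2+\nu$ and of the conditioning observation are $\Gamma$, $\bI+\Gamma$ and $\Gamma_0$. Thus
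\[
I(T;Y_\cA,J|X_\cA,S,J')\le\frac{t_\cB}2+\frac12\log\frac{\det(2\bI+2\Gamma+\Gamma_0)}{\det(\bI+\Gamma_0)},
\qquad
I(T_2;V_2|\bar Z)=\frac12\log\frac{\det(\bI+\Gamma+\Gamma_1)}{\det(\bI+\Gamma_1)}.
\]
Let $\Pi$ be the projection onto the coordinates of $\cB$. From $\|\mathbf g_\cB\|\le1$ we get $\Gamma_0\preceq2\Gamma_1+2\Pi$, and so
\begin{align*}
\det(2\bI+2\Gamma+\Gamma_0)&\le2^{t_\cB+t_\cD}\det(\bI+\Gamma+\Gamma_1+\Pi)\le2^{2t_\cB+t_\cD}\det(\bI+\Gamma+\Gamma_1),\\
\det(\bI+\Gamma_1)&=\det(\bI+\mathbf g_\cD\mathbf g_\cD^{\mathsf T}+\mathbf g_\cB\mathbf g_\cB^{\mathsf T})\le2^{t_\cB}\det(\bI+\Gamma_0).
\end{align*}
The third term is therefore at most $I(T_2;V_2|\bar Z)+2t_\cB+t_\cD/2$. With (\ref{eq:kappa}), (\ref{eq:t1}) and (\ref{eq:t2}), we obtain
\[
C_s\le\kappa_\bG(\cA,\cD)+\tfrac t2+t_\cD+2t_\cB\le\kappa_\bG(\cA,\cD)+\tfrac52t .
\]

\subsection{Lower Bound}
{\it Reduction to finitely many eavesdroppers:} Take a finite $\delta$-net, in operator norm, of the bounded set $\{\bG^{\mathsf T}\bG:\bG\in\mathcal G\}$, and append the rows $\sqrt\delta\,\bI$ to each selected $\bG$. Every $\bG\in\mathcal G$ then satisfies $\bG^{\mathsf T}\bG\preceq\bG'^{\mathsf T}\bG'$ for one of the enlarged matrices $\bG'$. Its output is stochastically degraded with respect to that of $\bG'$, so secrecy against the finite family suffices. By (\ref{eq:det}), $\kappa_\bG$ is a continuous function of $\bG^{\mathsf T}\bG$, so the loss in $\hat R$ vanishes as $\delta\to0$. We may thus assume that $\mathcal G$ is finite.

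{\it Codebook generation and encoding:} We use the scheme of Appendix \ref{app:2} over $\F_p$, for a large odd prime $p$. For the moment, suppose that the nodes of $\cN_1$ are given an ideal $W_{\cN_1\setminus\{1\}}$, uniform and independent of the state. Let $\langle x\rangle\in(-p/2,p/2)$ be the integer that represents $x\in\F_p$, and let $\alpha=2\sqrt3/p$. Node $k$ computes (\ref{eq:enc}) and uses
\[
X_k(i)=\alpha\langle x_k(i)\rangle,\qquad y_k(i)=\rnd{Y_k(i)/4}\bmod p .
\]
The inputs are bounded by $\sqrt3$, and a uniform symbol has power $1-p^{-2}<1$. The two runs (\ref{eq:runs}) are simulated in the same way, but without noise. Their real outputs are
\[
Y^{(1)}=\bH_\cN(\alpha\langle x^{(1)}\rangle,S),\qquad Y^{(2)}=\bH_\cN(\alpha\langle x^{(2)}\rangle,0).
\]
Define $U$, $\Sigma$ and $\mathbf Y$ as before, and put $Z^*=\bG(\alpha\langle x^{(1)}\rangle+\alpha\langle x^{(2)}\rangle,S)+N_e$. Statements (a)--(c) and the inequalities (\ref{eq:app1}) and (\ref{eq:app2}) did not use the linearity of the channel, and the density of $N_e$ is at most one. So they all remain valid.

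{\it Analysis of the carries:} The actual run is no longer the sum of the simulated runs. The difference is described by the integer vectors
\[
c(i)=\langle x(i)\rangle-\langle x^{(1)}(i)\rangle-\langle x^{(2)}(i)\rangle,\qquad
b(i)=\rnd{Y_\cN(i)/4}-\rnd{Y^{(1)}(i)/4}-\rnd{Y^{(2)}(i)/4}.
\]
These vectors can be large, but $E=(c^n,b^n)$ has small entropy. The offsets cancel, so
\[
c_k(i)\equiv\sum_{j<i}\Phi_k(i,j)\,b_k(j)\pmod p .
\]
Each coordinate of $c(i)$ lies in $(-3p/2,3p/2)$. Given $\cC$ and $b^{i-1}$, it therefore has at most three possible values.

Next, $Y_\cN(i)-Y^{(1)}(i)-Y^{(2)}(i)=\bH_\cN(\alpha c(i),0)+N_\cN(i)$. So each coordinate of the integer vector $b(i)-\rnd{N_\cN(i)/4}$ differs from a known function of $c(i)$ by a signed sum of four rounding errors, which lies in $(-2,2)$. Given $c(i)$, it has at most four possible values. For a standard Gaussian $N$ we have $\Pr\{|N|\ge2\}<0.0456$ and $H(\rnd{N/4})<0.32$. The chain rule now gives
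\begin{equation}\label{eq:carry}
H(E|\cC)\le n\eta,\qquad \eta\triangleq t\log3+2.32\,r .
\end{equation}

{\it Decoding and leakage:} We have $y_d^{(1)}\equiv y_d-y_d^{(2)}-b_d\pmod p$ and $Z=Z^*+\bG(\alpha c,0)$. Therefore
\begin{equation}\label{eq:use}
H(U|\mathbf Y,\cC)\le n\eta,\qquad
H(U|Z^n,\cC)\ge H(U|Z^{*n},E,\cC)\ge H(U|Z^{*n},\cC)-n\eta .
\end{equation}

{\it Evaluation of the cuts:} We need two estimates. In both, $N$ is independent white noise and $o_p(1)\to0$ as $p\to\infty$.

First, let $v$ have dimension at most $r$ and second moment bounded uniformly in $p$, and let $F$ be side information. Each coordinate of $v+N-4\rnd{v/4}$ has second moment at most $5$. So $I(v;v+N|F)\le H(\rnd{v/4}|F)+\frac r2\log5$. Reduction modulo $p$ discards the integer vector $\rnd{\rnd{v/4}/p}$, whose second moment, and hence whose entropy, tends to zero. Thus
\begin{equation}\label{eq:e1}
H\bigl(\rnd{v/4}\bmod p\,\big|F\bigr)\ge h(v+N|F)-h(N)-1.17\,r-o_p(1).
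\end{equation}

Second, let $\zeta$ be white, and obtain $\zeta_p$ by replacing $u$ of its coordinates with independent uniform constellation points. For every matrix $\mathbf M$,
\begin{equation}\label{eq:e2}
h(\mathbf M\zeta_p+N)\ge h(\mathbf M\zeta+N)-0.255\,u-o_p(1).
\end{equation}
Indeed, $\zeta_p$ converges weakly to a vector $\zeta_\infty$ with $u$ coordinates uniform on $[-\sqrt3,\sqrt3]$. By the lower semicontinuity of mutual information, it suffices to treat $\zeta_\infty$. It has the covariance of $\zeta$, so the difference of the two entropies is the relative entropy of $\mathbf M\zeta_\infty+N$ from $\mathbf M\zeta+N$. By data processing, this is at most the relative entropy of $\zeta_\infty$ from $\zeta$, which is $\frac u2\log\frac{\pi e}6\le0.255u$.

Applying (\ref{eq:e1}) and (\ref{eq:e2}) to (\ref{eq:app1}) gives
\begin{equation}\label{eq:g1}
H(U|\Sigma,\cC)\ge n\bigl(\tilde R-0.255t-1.17r-o_p(1)\bigr)-o(n).
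\end{equation}
In (\ref{eq:app2}), take $v=(Y^{(1)}_\cD,Y^{(2)}_\cA)$ and $F=(Z^*,x^{(1)}_\cD,x^{(2)}_\cA)$. Once the known inputs are removed, $(v+N,Z^*)$ is $(V_1,V_2,\bar Z)$ with $u=t+t_\cB$ Gaussian inputs replaced by constellation points. Since $\kappa_\bG=h(V_1,V_2,\bar Z)-h(\bar Z)-h(N)$, the two estimates give
\[
h\bigl(y_\cD^{(1)},y_\cA^{(2)},Z^*\big|x_\cD^{(1)},x_\cA^{(2)}\bigr)\ge\kappa_\bG(\cA,\cD)+h(\bar Z)-0.255(t+t_\cB)-1.17r-o_p(1).
\]
Also, $\mathrm{Cov}(Z^*)\preceq\mathrm{Cov}(\bar Z)+\bG_{\cA\cup\cD}\bG_{\cA\cup\cD}^{\mathsf T}$. The added matrix has rank at most $t-t_\cB$ and is dominated by $\mathrm{Cov}(\bar Z)$. So $h(Z^*)\le h(\bar Z)+(t-t_\cB)/2$, and
\begin{equation}\label{eq:g2}
H(U|Z^{*n},\cC)\ge n\bigl(\hat R-0.755t-1.17r-o_p(1)\bigr)-o(n).
\end{equation}

{\it Keys from the state:} It remains to produce $W_{\cN_1\setminus\{1\}}$, which has $\ell=nt_{\cN_1\setminus\{1\}}$ symbols. Nothing is needed if $\cN_1=\{1\}$. Otherwise, begin each frame with a silent channel use, numbered $0$, and let $S_0$ be the first coordinate of its state. The nodes of $\cN_1$ use the base-$p$ digits of
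\[
K_m=\lfloor p^{m+\ell}S_0\rfloor\bmod p^\ell .
\]
Translating $S_0$ by $jp^{-m-\ell}$, where $0\le j<p^\ell$, adds $j$ to $K_m$ modulo $p^\ell$. The pair $(S_0,Z(0))$ has a density, and translation is continuous in $L^1$. Hence, as $m\to\infty$, the law of $(K_m,Z(0))$ converges in total variation to that of a uniform key independent of $Z(0)$. For fixed $p$ and $n$, the alphabet of $U$ is finite. By (\ref{eq:cont}), the conditional entropies in Lemma \ref{lem:outer}, with $Z(0)$ included in $\mathbf Z_e$, converge to those of the ideal scheme. The power constraints remain strict for large $m$.

Apply Lemma \ref{lem:outer} with $n_0=n+1$, and use (\ref{eq:use}), (\ref{eq:g1}) and (\ref{eq:g2}). Letting $m$, then $n$, and then $p$ tend to infinity gives
\[
C_s\ge\min\{\tilde R,\hat R\}-0.755t-1.17r-2\eta\ge\min\{\tilde R,\hat R\}-4t-6r .
\]
This completes the proof. \hfill$\square$

\begin{thebibliography}{99}
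\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, 1980.
\bibitem{mitrpant} C.~Mitrpant, A.~J.~H. Vinck, and Y.~Luo, ``An achievable region for the Gaussian wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.
\bibitem{chen} Y.~Chen and A.~J.~H. Vinck, ``Wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.
\bibitem{gcp} Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' arXiv:1608.00743.
\bibitem{elhalabi} M.~El-Halabi, T.~Liu, C.~N. Georghiades, and S.~Shamai, ``Secret writing on dirty paper: A deterministic view,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.
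\bibitem{ardes} E.~Ardestanizadeh, M.~Franceschetti, T.~Javidi, and Y.-H. Kim, ``Wiretap channel with secure rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.
\bibitem{heyener} X.~He and A.~Yener, ``The role of feedback in two-way secure communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{lai} L.~Lai and H.~El~Gamal, ``The relay--eavesdropper channel: Cooperation for secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.
\bibitem{perron} E.~Perron, S.~Diggavi, and E.~Telatar, ``On cooperative wireless network secrecy,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{caiyeung} N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, 2011.
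\bibitem{cui} T.~Cui, T.~Ho, and J.~Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' arXiv:0911.0467.
\bibitem{huang} W.~Huang, T.~Ho, M.~Langberg, and J.~Kliewer, ``On secure network coding with uniform wiretap sets,'' arXiv:1208.4390.
\bibitem{xie} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.
\bibitem{leekhisti} S.-H. Lee and A.~Khisti, ``The degraded Gaussian diamond-wiretap channel,'' arXiv:1504.05900.
\bibitem{lichen} F.~Li and J.~Chen, ``Adding common randomness can remove the secrecy constraints in communication networks,'' arXiv:1907.04599.
\bibitem{zarmehi} N.~Zarmehi, ``Achievable secrecy rate for the relay eavesdropper channel with non-causal state available at transmitter and relay,'' arXiv:2110.07977.
\bibitem{hekstra} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
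\bibitem{ga} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals, Part II: Channel model,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, 2010.
\bibitem{gk} A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.
\bibitem{anand} M.~Anand and P.~R. Kumar, ``A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.
\bibitem{hong} S.-N. Hong and G.~Caire, ``Compute-and-forward strategies for cooperative distributed antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.
\bibitem{ddf} S.~H. Lim, K.~T. Kim, and Y.-H. Kim, ``Distributed decode--forward for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{osrb} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.
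\bibitem{egk} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
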